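\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\tent}{\mathop{\rm\bf tent}}
\newcommand{\fin}{\mathop{\rm\bf fin}}
\newcommand{\safe}{\mathop{\rm\bf safe}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Finalizable Matches in Random Markets: the Value of Unread Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that the deferred acceptance algorithm is run on a hospitals/residents instance in which the hospitals have submitted complete lists and each resident only its top $k$ choices. Tamaki calls a resulting tentative match {\em finalizable} if it survives however the lists are completed, and shows that recognizing such matches is coNP-complete. We ask how many matches are finalizable in a typical instance. Our market has $m\to\infty$ hospitals of quota $q$ and $mq$ residents, the preferences on both sides are independent and uniformly random, and $k$ is fixed. For $k\ge2$ we show that, if $\lambda=m(2\ln m/q)^{k/2}$ tends to $\lambda_0\in[0,\infty]$, then the fraction of residents with a finalizable match tends in probability to $1/(1+\lambda_0)$. The transition thus takes place at quotas of order $m^{2/k}\ln m$.

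We then show that this depends on the list entries that the algorithm never reads. If they are ignored, as they are by Tamaki's resident-minimal truncation and by his sufficient condition for finalizability, the transition moves to $m^{2/(k-2)}$ for $k\ge3$, up to logarithmic factors. For $k\le2$ it then does not occur at any $q\le\exp(m^{1/4})$.

We also give a new polynomial-time sufficient condition, valid whenever there are at least as many seats as residents. In the random market it finalizes almost all residents when $k\ge2$ and $\lambda\to0$.
\end{abstract}

\section{Introduction}
Ranking every hospital in a large matching market is costly for a resident, and most of the ranking has no effect on the outcome. Tamaki~\cite{tamaki} proposed a multi-round procedure that saves much of this cost. The residents first submit short prefixes of their true lists, and the resident-proposing deferred acceptance (DA) algorithm~\cite{gs} is run as far as these prefixes allow. Let $I$ be the submitted instance and $\tent(I)$ the set of tentative matches so obtained.

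\begin{definition}[\cite{tamaki}]
A match in $\tent(I)$ is {\em finalizable} if it belongs to the resident-optimal stable matching of every completion of $I$. We write $\fin(I)$ for the set of finalizable matches.
\end{definition}

Residents with finalizable matches may leave the market, so the benefit of the procedure is measured by $|\fin(I)|$. Deciding membership in $\fin(I)$ is coNP-complete, and \cite{tamaki} offers two ways of estimating this set from below. One is to pass to the {\em resident-minimal} truncation $I^-$, in which the entries that the algorithm has not read are deleted. The other is the maximal {\em safe set} $\safe(I)$, which is computable in polynomial time. They satisfy
\[
\safe(I)\subseteq\fin(I^-)\subseteq\fin(I).
\]
We study how large these three sets typically are.

We work in the uniform random market. There are $m$ hospitals of quota $q$ and $n=mq$ residents, and all true lists are independent, uniformly random permutations. Hospitals submit their complete lists and residents their top $k$ choices. The number $k$ is fixed, $m\to\infty$, and $q=q(m)\ge1$. Put
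\[
\theta=\sqrt{\frac{2\ln m}{q}},\qquad \lambda=m\theta^k .
\]

Our main result is a limit law (Theorem~\ref{thm:limit}). If $k\ge2$ and $\lambda\to\lambda_0\in[0,\infty]$, then
\[
\frac{|\fin(I)|}{n}\ \to\ \frac1{1+\lambda_0}\qquad\mbox{in probability.}
\]
The formula has the following informal explanation. On complete random lists with $q$ large, the algorithm stops when the least popular hospital is filled, which takes about $(1+\theta)q$ proposals per hospital. A proposal then fails with probability about $\theta$, and about $n\theta^k=\lambda q$ residents run through their top $k$ choices. If all of them name the same hospital $h$ next, then $h$ selects $q$ out of $(1+\lambda)q$ proposers. Most of our work goes into showing that no completion does substantially more harm, although a completion may be chosen with full knowledge of $I$.

We next look at the two estimates (Theorem~\ref{thm:rm}). For them the relevant parameter is $q\lambda$. If $q\lambda\to\infty$ and $\ln q\le m^{1/4}$, then even $\fin(I^-)$ covers a vanishing fraction of the residents. If $q\lambda\to0$, then with high probability the first round matches everybody. The transitions occur at the following orders of $q$.

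\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & $\fin(I)$ & $\fin(I^-)$ and $\safe(I)$\\ \hline
$k=1$ & \ none up to $\exp(m^{1/4})$\ \ & none up to $\exp(m^{1/4})$\\ \hline
$k=2$ & $m\ln m$ & none up to $\exp(m^{1/4})$\\ \hline
\ $k\ge3$\ \ & $m^{2/k}\ln m$ & \ $m^{2/(k-2)}(\ln m)^{k/(k-2)}$\ \ \\ \hline
\end{tabular}
\end{center}

For $k\ge4$ and up to logarithmic factors, ignoring the unread entries thus costs as much as shortening every list by two. For $k=3$ and $q=m$, almost all residents have finalizable matches, and neither estimate finds more than a vanishing fraction of them.

The reason for this gap is that, with no more residents than seats, some hospital never rejects anybody. Unread entries force displaced residents towards the vacant seats, and this limits the total amount of displacement. Indeed, with $mq+1$ residents and $\ln q=o(m)$, the finalizable fraction tends to $0$ for every fixed $k$ (Theorem~\ref{thm:extra}).

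We also turn this observation into a polynomial-time sufficient condition, the {\em vacancy test} (Theorem~\ref{thm:test}). It is valid for arbitrary quotas and resident lists, given complete hospital lists and at least as many seats as residents. In the random market with $k\ge2$ and $\lambda\to\lambda_0<1$, it finalizes at least $(1-\lambda_0-o(1))n$ residents with high probability. For $k\ge2$ and any finite $\lambda_0$, a more elaborate randomized algorithm, polynomial in the real-number model, comes arbitrarily close to the limit $1/(1+\lambda_0)$ and never outputs a wrong match (Theorem~\ref{thm:alg}).

\subsubsection*{Applications}
The student-supervisor market described in \cite{tamaki} has as many seats as students, complete lists on the supervisors' side, and first-round lists of length at most three. The vacancy test can be added to that procedure without asking anybody for more information, at the cost of one run of the DA algorithm per tentative match. Our asymptotic results do not predict the gain there, since that market is small and its preferences are correlated. They are closer to school choice with a separate lottery at each school.

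\subsubsection*{Related work}
The closest work is \cite{tamaki}, whose evidence on the number of finalizable matches comes from one real market and from simulations of the safe set. Rastegari {\it et al.}~\cite{rastegari} prove hardness of the corresponding decision problem for partial orders. We know of no earlier asymptotic result on the number of matches that are common to all completions.

The comparison of the DA algorithm with coupon collecting is due to Wilson~\cite{wilson} and Knuth~\cite{knuth}. Ortega~\cite{ortega} applies it to bounded quotas, where several copies of each coupon are needed. We use this method, including Knuth's device of discarding repeated draws, in Lemma~\ref{lem:exhaust}. Kanoria, Min and Qian~\cite{kmq} and Potukuchi and Singh~\cite{ps} show that, in balanced random one-to-one markets, the threshold list length for matching everybody is $\ln^2n$. Our parameter $q\lambda$ governs the analogous event for fixed $k$ and growing quotas, and Theorem~\ref{thm:limit} shows that almost all matches become final long before that event occurs. These papers analyze the outcome for one random profile, whereas finalizability requires a bound for all its completions at once.

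Theorem~\ref{thm:extra} is a counterpart of the effect of a single extra agent discovered by Ashlagi, Kanoria and Leshno~\cite{akl}. We describe outcomes by cutoffs, following Azevedo and Leshno~\cite{al}. The vacancy test is modeled on the breakmarriage operation of McVitie and Wilson~\cite{mw}, and Lemma~\ref{lem:mix} is a weighted form of the expander mixing lemma~\cite{ac}.

\medskip
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:cutoffs} bounds the cutoffs of all completions, and Section~\ref{sec:limit} derives the limit law. Section~\ref{sec:rm} deals with resident-minimal instances and Section~\ref{sec:test} with the two algorithms. Open questions are collected in Section~\ref{sec:future}.

\section{Preliminaries}
\label{sec:prelim}
We follow the terminology of \cite{tamaki}. The sets of residents and hospitals are $R$ and $H$, and $q_h$ is the quota of $h$. Hospital lists are always complete. An {\em extension} of an instance is obtained by appending entries to the residents' lists, and a {\em completion} is an extension in which all lists are complete.

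The instance $I^-$ is obtained from $I$ by deleting, for each $(r,h)\in\tent(I)$, the entries after $h$ in the list of $r$. A set $M\subseteq\tent(I)$ is {\em safe} if, for each $(r,h)\in M$, fewer than $q_h$ of the residents that $h$ prefers to $r$ are matched in $M$ to $h$ or to no hospital. There is a unique maximal safe set $\safe(I)$, and its members are finalizable~\cite[Sect.~5]{tamaki}. Since $\tent(I^-)=\tent(I)$, we have $\safe(I)=\safe(I^-)\subseteq\fin(I^-)$.

\begin{proposition}
\label{prop:basic}
\begin{enumerate}
\item The proposals and rejections made by the DA algorithm do not depend on the order of execution, and they persist when lists are extended or residents are added. A proposal to $h$ is rejected if and only if $h$ receives $q_h$ better ones. In particular, a tentative match is finalizable if and only if no extension rejects it.
\item On a complete instance with at least as many seats as residents, everybody is matched and some hospital rejects nobody.
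\item Regard the hospitals missing from a resident's list as unacceptable to it. A resident that is unmatched in some stable matching is then left unmatched by the DA algorithm.
\end{enumerate}
\end{proposition}
\begin{proof}
Part~1 is standard~\cite{gs,mw}, and part~3 is the rural hospitals theorem~\cite{gsot}. For part~2, a resident rejected everywhere would leave all seats filled by the others, which is impossible. If proposals are made one at a time, then the last one causes no rejection, since the rejected resident would propose again. Its recipient was therefore not full before, and has rejected nobody.
\qed
\end{proof}

From now on $I$ is the random instance of the introduction, unless stated otherwise. We generate the hospitals' lists from independent {\em scores} $s(r,h)$, uniform in $(0,1)$, with higher scores preferred. For $1\le j\le k$, let $h_j(r)$ be the $j$th choice of $r$ and let $s_j(r)=s(r,h_j(r))$. We say that $r$ {\em lists} these $k$ hospitals and call the $s_j(r)$ its {\em listed scores}. Let $A_h=\{r\mid h_1(r)=h\}$. We write w.h.p.\ for ``with probability $1-o(1)$''.

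Let $p\in[0,1]^H$ be a vector of {\em cutoffs}. Resident $r$ {\em fails} $h$ if $s(r,h)<p_h$, and it {\em demands} the first hospital that it lists and does not fail. Let $F(p)$ be the set of residents that fail all the hospitals they list. Let $e_h$ be $q$ minus the number of residents that demand $h$. Since $n=mq$,
\begin{equation}
\label{eq:holes}
\sum_{h}e_h=|F(p)|.
\end{equation}
We call $p$ {\em admissible} if $e_h\ge0$ for all $h$ and $p_g=0$ for some hospital $g$.

\begin{proposition}
\label{prop:adm}
For each completion $J$ of $I$ there is an admissible $p$ such that a proposal of $r$ to $h$ in the run on $J$ is rejected if and only if $r$ fails $h$.
\end{proposition}
\begin{proof}
Let $p_h=0$ if $h$ rejects nobody, and otherwise let $p_h$ be the lowest score that $h$ holds at the end. Each resident that demands $h$ is matched to $h$, so $e_h\ge0$. Some cutoff is zero by Proposition~\ref{prop:basic}(2).
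\qed
\end{proof}

\section{Admissible cutoffs}
\label{sec:cutoffs}
In this section, we show that there is one set $W$ of about $\lambda q$ residents that nearly contains $F(p)$ for every admissible $p$.

Throughout the section, $k\ge2$ and $\lambda\le K$ for a constant $K$. Let $\ell=3k+3$ and fix $0<\eps\le1/(2\ell+1)$. We assume that $m$ is large in terms of $k$, $K$ and $\eps$, and implicit constants depend only on these three numbers. Put $\delta=(\ln m)^{-1/4}$ and $\Lambda=(\ln q)^4$. From $\lambda\le K$ and $\theta q\ge\sqrt q$ we get, for every constant $c$,
\begin{equation}
\label{eq:sizes}
m\le q^k,\qquad \theta+1/m=o(\delta),\qquad q^{1/3}(\Lambda/\delta)^c=o(\theta q).
\end{equation}

\subsection{Regular instances}
Call $h$ {\em typical} if $\bigl||A_h|-q\bigr|\le\delta\theta q$. For $0\le\alpha\le2\ell+1$, define
\[
a_\alpha=(1+\alpha\eps)\theta\le2\theta,\qquad
u_\alpha(h)=\begin{cases}a_\alpha&\mbox{if $h$ is typical,}\\4\theta&\mbox{otherwise,}\end{cases}
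\]
and let
\[
W=\{r\mid s_j(r)<u_{2\ell+1}(h_j(r))\mbox{ for all }j\le k\}.
\]
Let $\Gamma$ be the set of numbers $(1+\delta)^{-i}$, $i=0,1,\ldots$, that are at least $\delta\theta/2$. Then $|\Gamma|=O(\ln q/\delta)$, so $2|\Gamma|\le(\ln q)^2$. We call $I$, with its scores, {\em regular} if the following hold for all $h\in H$, $a\in\Gamma$, $b\in\{0,4\theta\}$ and distinct positions $i,j\le k$.

\begin{description}
\item[C1:] $\bigl||A_h|-q\bigr|\le(1+\delta)\theta q$, and at most $\delta m$ hospitals are atypical.
\item[C2:] The number of $r$ with $h_j(r)=h$ and $s_1(r)<a$ is within $\delta aq$ of $aq$.
\item[C3:] At most $\delta aq$ residents $r$ list $h$ and have $s_i(r)<a$ and $s_j(r)<4\theta$.
\item[C4:] At most $20\delta\theta q$ residents $r$ have $h_2(r)=h$, $h_1(r)$ atypical and $s_1(r)<4\theta$.
\item[C5:] Let $M$ be the $H\times H$ matrix whose $(h',h'')$ entry counts the $r$ with $h_i(r)=h'$, $s_i(r)<a$, $h_j(r)=h''$ and $s_j(r)\ge b$. Then $\|M-\E M\|\le\sqrt{aq}\,\ln q$ in spectral norm. Here $\E M$ is zero on the diagonal and equals $(1-b)aq/(m-1)$ elsewhere.
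\item[C6:] $|W|\le(m\,a_{2\ell+1}^k+\eps)q$.
\end{description}

By rounding, C2 and C3 hold for every real $a\in[\delta\theta,1]$ with $O(\delta aq)$ in place of $\delta aq$. We use them in this form.

\begin{lemma}
\label{lem:regular}
The instance $I$ is regular w.h.p.
\end{lemma}
\begin{proof}
The size of $A_h$ is binomial with mean $q$. Chernoff's bound with $y=(1+\delta)\theta$ shows that the first part of C1 fails for a given $h$ with probability at most $2\exp(-y^2q/(2+y))\le2m^{-1-\delta}$, and $m^{-\delta}\to0$. By Chebyshev's inequality, $h$ is atypical with probability at most $1/(2\delta^2\ln m)=\delta^2/2$. Markov's inequality gives the second part.

The counts in C2 and C3 are binomial with means $aq$ and $4k\theta aq=o(\delta aq)$. Given first choices that satisfy C1, the count in C4 is binomial with mean at most $2\delta mq\cdot4\theta/(m-1)\le10\delta\theta q$. By Chernoff's bound and (\ref{eq:sizes}), each of these conditions fails with probability at most $\exp(-q^{1/3})$.

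For C5 we use the matrix Bernstein inequality~\cite[Theorem~1.6]{tropp}. It states that independent $m\times m$ matrices $Z_r$ with mean zero and norm at most $\rho$ satisfy
\[
\Pr\Bigl[\bigl\|\textstyle\sum_rZ_r\bigr\|\ge y\Bigr]\le2m\exp\Bigl(-\frac{y^2/2}{\sigma^2+\rho y/3}\Bigr),
\]
where $\sigma^2$ is the larger of $\|\sum_r\E Z_rZ_r^T\|$ and $\|\sum_r\E Z_r^TZ_r\|$. Let $Y_r$ be the contribution of $r$ to $M$ and let $Z_r=Y_r-\E Y_r$. Both $\E Y_rY_r^T$ and $\E Y_r^TY_r$ equal $(1-b)a/m$ times the identity, so $\sigma^2\le aq$, and we may take $\rho=2$. The failure probability is thus at most $2m\exp(-(\ln q)^2/4)$. As $m\le q^k$, a union bound proves C2--C5.

For C6, condition on lists for which C1 holds and no hospital is listed by more than $2kq$ residents, as is the case w.h.p. At most $2k\delta n$ residents list an atypical hospital. Hence $|W|$ is a sum of independent indicators with mean at most
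\[
n\,a_{2\ell+1}^k+2k\delta n(4\theta)^k=(m\,a_{2\ell+1}^k+O(\delta))q=O(q),
\]
and Chebyshev's inequality applies.
\qed
\end{proof}

The rest of this section is deterministic, and $I$ is assumed to be regular. For $x\in[0,1]^H$ and $T\subseteq H$, let $|x|=\sum_hx_h$ and
\[
N_{ij}^b(x,T)=\bigl|\{r\mid s_i(r)<x_{h_i(r)},\ h_j(r)\in T,\ s_j(r)\ge b\}\bigr|.
\]

\begin{lemma}
\label{lem:mix}
Suppose that the nonzero entries of $x$ are at least $\delta\theta$, that $i\ne j$, and that $b\in\{0,4\theta\}$. Then
\[
N_{ij}^b(x,T)\le2q|x||T|/m+\sqrt{\Lambda q|x||T|}.
\]
If moreover $x_h\le4\theta$ for all $h\in T$, then
\[
N_{ij}^b(x,T)\ge q|T|\bigl((1-2\delta)|x|/m-\delta\theta\bigr)-\sqrt{\Lambda q|x||T|}.
\]
\end{lemma}
\begin{proof}
Round the nonzero entries of $x$ to $\Gamma$, upwards for the first bound and downwards for the second. Let $x'$ be the result and let $S_a=\{h\mid x'_h=a\}$. Then $N_{ij}^b(x',T)$ is the sum, over $a\in\Gamma$, of the entries in $S_a\times T$ of the matrix in C5. It therefore differs from
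\[
\frac{(1-b)q}{m-1}\sum_{h\in T}(|x'|-x'_h)
\]
by at most
\[
\ln q\sum_{a\in\Gamma}\sqrt{aq|S_a||T|}\ \le\ \ln q\,\sqrt{|\Gamma|\,q|x'||T|}\ \le\ \sqrt{\Lambda q|x||T|}.
\]
Both bounds follow, since rounding changes each entry by a factor of at most $1+\delta$.
\qed
\end{proof}

\subsection{Bounding the cutoffs}
Fix an admissible $p$, let $g$ be a hospital with $p_g=0$, and write $F=F(p)$. We first show that the zero cutoff at $g$ keeps nearly all other cutoffs low.

\begin{lemma}
\label{lem:spread}
The sum of the cutoffs that exceed $a_{\ell+1}$ is $O(\delta\theta m)$.
\end{lemma}
\begin{proof}
Let $B_h$ be the number of residents $r$ that fail their first choice and have $h_2(r)=h$ and $s_2(r)\ge4\theta$. If $p_h\le4\theta$, then all of them demand $h$, as do the members of $A_h$ that do not fail $h$. Since $e_h\ge0$, conditions C1 and C2 give $B_g\le(1+\delta)\theta q$ and
\begin{equation}
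\label{eq:inflow}
B_h\le(a+O(\delta\theta))q\qquad\mbox{if $h$ is typical and }p_h\le a\le2\theta.
\end{equation}

Let $T_0=\{g\}$, and for $1\le\alpha\le\ell$ let $T_\alpha$ be the set of typical hospitals with $p_h<a_\alpha$. Every $h\in T_\alpha$ has $B_h\le(a_\alpha+O(\delta\theta))q$. We claim that $|T_\ell|\ge\delta m$.

Suppose not, and let $0\le\alpha<\ell$ and $h\in T_\alpha$. By C2, C3 and C4, at least $(a_{\alpha+1}-O(\delta\theta))q$ residents $r$ have
\[
h_2(r)=h,\qquad s_1(r)<a_{\alpha+1},\qquad s_2(r)\ge4\theta,\qquad h_1(r)\mbox{ typical}.
\]
Those with $h_1(r)\notin T_{\alpha+1}$ are counted in $B_h$. So at least $\eps\theta q/2$ of them have $h_1(r)\in T_{\alpha+1}$. Sum over $h\in T_\alpha$ and apply Lemma~\ref{lem:mix} to the vector that equals $a_{\alpha+1}$ on $T_{\alpha+1}$ and zero elsewhere. As $|T_{\alpha+1}|\le|T_\ell|<\delta m$, we get
\[
\eps\theta q|T_\alpha|/2\le4\delta\theta q|T_\alpha|+\sqrt{2\Lambda\theta q|T_{\alpha+1}||T_\alpha|}.
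\]
Hence $|T_{\alpha+1}|\ge\eps^2\theta q|T_\alpha|/(32\Lambda)\ge q^{1/3}|T_\alpha|$. It follows that $|T_\ell|\ge q^{k+1}>m$, a contradiction. This proves the claim.

Let $S$ consist of the $\lceil\delta m\rceil$ typical hospitals with the lowest cutoffs, and let $a^*$ be the largest cutoff in $S$. By the claim, $a^*<a_\ell$. Let $x$ be obtained from $p$ by setting the entries below $\delta\theta$ to zero, and put $\bar x=|x|/m$. We have $\sum_{h\in S}B_h\ge N_{12}^{4\theta}(x,S)$. Dividing by $q|S|$ and using (\ref{eq:inflow}) and Lemma~\ref{lem:mix}, we obtain
\[
a^*+O(\delta\theta)\ \ge\ (1-2\delta)\bar x-\delta\theta-\sqrt{\Lambda\bar x/(\delta q)}\ \ge\ (1-3\delta)\bar x-2\delta\theta.
\]
The last step uses $\sqrt{\Lambda\bar x/(\delta q)}\le\delta\bar x+\Lambda/(\delta^2q)$ and (\ref{eq:sizes}). So the average cutoff is at most $a^*+O(\delta\theta)$.

Only members of $S$ and atypical hospitals can have cutoffs below $a^*$, and there are $O(\delta m)$ of these. Therefore $\sum_h\max(p_h-a^*,0)=O(\delta\theta m)$. If $p_h>a_{\ell+1}$, then $p_h-a^*\ge\eps p_h/2$, and the lemma follows.
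\qed
\end{proof}

This is not yet enough, because the exceptional hospitals could still reject far more than $q$ residents. We next show that high cutoffs must be paid for by members of $F$. For $\ell+1\le\alpha\le2\ell+1$, let
\[
X_\alpha=\{h\mid p_h>u_\alpha(h)\},\qquad v_\alpha=\sum_{h\in X_\alpha}p_h,
\]
and let $x^\alpha$ be the vector that equals $p$ on $X_\alpha$ and zero elsewhere. By Lemma~\ref{lem:spread} and the definition,
\begin{equation}
\label{eq:vol}
v_\alpha=O(\delta\theta m),\qquad|X_\alpha|\le v_\alpha/\theta.
\end{equation}

\begin{lemma}
\label{lem:shrink}
We have $v_{2\ell+1}=O((|F|+1)/q)$.
\end{lemma}
\begin{proof}
Let $\ell+1\le\alpha\le2\ell$ and $h\in X_{\alpha+1}$. We divide the residents that demand $h$ into four classes.
\begin{enumerate}
\item Members of $A_h$. By C2, at most $|A_h|-(1-O(\delta))p_hq$ of them demand $h$.
\item Residents that fail a hospital of $X_\alpha$ listed before $h$. Let $Y_h$ be their number.
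\item Other residents with $h_2(r)=h$. They have $s_1(r)<u_\alpha(h_1(r))$, so by C2 and C4 there are at most $(a_\alpha+O(\delta\theta))q$ of them.
\item Other residents that list $h$ third or later. They have $s_1(r),s_2(r)<4\theta$, so by C3 there are $O(\delta\theta q)$ of them.
\end{enumerate}
Since $p_h>\theta$, this gives
\[
e_h+Y_h\ge(1-O(\delta))p_hq-(|A_h|-q)-a_\alpha q.
\]
If $h$ is typical, then $|A_h|-q\le\delta\theta q$ and $a_\alpha\le(1-\eps/2)p_h$. Otherwise $p_h>4\theta$, while $|A_h|-q+a_\alpha q\le(3+\delta)\theta q$. In both cases $e_h+Y_h\ge\eps p_hq/4$.

We sum this over $h\in X_{\alpha+1}$. The $e_h$ contribute at most $|F|$ by (\ref{eq:holes}), and the $Y_h$ contribute at most $\sum_{i<j}N_{ij}^0(x^\alpha,X_{\alpha+1})$. By Lemma~\ref{lem:mix} and (\ref{eq:vol}),
\begin{align*}
\frac\eps4\,v_{\alpha+1}
&\le\frac{|F|}q+k^2\left(\frac{2v_\alpha v_{\alpha+1}}{\theta m}+\sqrt{\frac{\Lambda v_\alpha v_{\alpha+1}}{\theta q}}\right)\\
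&\le\frac{|F|}q+O(\delta)\,v_{\alpha+1}+\frac{k^2\Lambda}{\delta\theta q}\,v_\alpha .
\end{align*}
Thus $v_{\alpha+1}\le5|F|/(\eps q)+q^{-1/3}v_\alpha$. Starting from $v_{\ell+1}\le m\le q^k$ and applying this $\ell$ times, we get $v_{2\ell+1}\le10|F|/(\eps q)+1/q$.
\qed
\end{proof}

\begin{proposition}
\label{prop:main}
Let $I$ be regular. Then the following hold for every admissible $p$.
\begin{enumerate}
\item $|F(p)\setminus W|=O(\delta(|W|+1))=O(\delta q)$.
\item Each hospital is listed at a position $j\ge2$ by only $O(\delta q)$ residents that fail their first choice.
\end{enumerate}
Consequently, in every completion of $I$ and for every $h$, at most $\eps q$ residents outside $A_h\cup W$ propose to $h$.
\end{proposition}
\begin{proof}
Write $X$, $v$ and $x$ for $X_{2\ell+1}$, $v_{2\ell+1}$ and $x^{2\ell+1}$. Let $r\in F\setminus W$. For some $i$ we have $u_{2\ell+1}(h_i(r))\le s_i(r)<p_{h_i(r)}$, so $h_i(r)\in X$. Choose a position $j\ne i$.

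If $h_j(r)\in X$, then $r$ is counted in $N_{ij}^0(x,X)$. By Lemma~\ref{lem:mix} and (\ref{eq:vol}), this count is at most
\[
2qv^2/(\theta m)+qv\sqrt{\Lambda/(\theta q)}=O(\delta qv).
\]
If $h_j(r)\notin X$, then $s_j(r)<4\theta$. By C3 there are $O(\delta p_hq)$ such residents with $h_i(r)=h$ for each $h\in X$, and so $O(\delta qv)$ in all.

Lemma~\ref{lem:shrink} now gives $|F\setminus W|=O(\delta(|F|+1))$. Since $|F|\le|W|+|F\setminus W|$, and $|W|=O(q)$ by C6, part~1 follows. We also obtain $v=O(1)$.

For part~2, fix $h$ and $j\ge2$. By C2, $O(\theta q)$ residents have $h_j(r)=h$ and $s_1(r)<4\theta$. Any other resident with $h_j(r)=h$ that fails its first choice has $h_1(r)\in X$, so it is counted in
\[
N_{1j}^0(x,\{h\})=O(q/m+\sqrt{\Lambda q})=O(\delta q).
\]

Finally, take $p$ from Proposition~\ref{prop:adm}. A resident outside $A_h$ that proposes to $h$ either is counted in part~2 or belongs to $F(p)$. The last assertion follows, as $\delta\to0$.
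\qed
\end{proof}

\section{The fraction of finalizable matches}
\label{sec:limit}
In this section, we prove the limit law. The lower bound needs only one more count.

\begin{lemma}
\label{lem:count}
Let $k\ge2$, $\lambda\to\lambda_0<\infty$ and $\lambda_0/(1+\lambda_0)<t<1$. If $\eps$ is small enough, then w.h.p., for every $h$, fewer than $(1-\eps)q$ members of $A_h\cup W$ have a score of at least $t$ at $h$.
\end{lemma}
\begin{proof}
Choose $\eps$ so that $(1-t)\bigl(1+\lambda_0(1+(2\ell+1)\eps)^k\bigr)<1-4\eps$. By C1 and C2, the set $A_h$ contributes at most $(1-t+O(\delta))q$ such residents. Members of $W$ that list $h$ have scores below $4\theta<t$ there. The set $W$ is determined by the lists and the listed scores, so the scores at $h$ of its other members are independent and uniform given these data. By Hoeffding's inequality and C6, the set $W$ contributes at most $(1-t)|W|+\eps q$, except with probability $\exp(-\Omega(q))=o(1/m)$. Adding the two contributions and using C6 proves the lemma.
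\qed
\end{proof}

For the upper bound we use one random completion $J_h$ for each hospital $h$. In $J_h$, every resident that does not list $h$ puts it in position $k+1$, and all remaining hospitals follow in independent, uniformly random order. Fix $0<\eps<1$ and put
\[
z=(1-\eps)\sqrt{2\ln m},\qquad\mu=q+z\sqrt q,\qquad
\tau=\frac{(1-\eps)z}{\sqrt q+z}=\frac{(1-\eps)^2\theta}{1+(1-\eps)\theta}.
\]

\begin{lemma}
\label{lem:exhaust}
Let $k\ge1$ and $\ln q\le m^{1/4}$, and fix a hospital $h_0$ and a resident $r$. Condition on any list and scores of $r$ such that $r$ does not list $h_0$ and all its listed scores are below $\tau$. Then w.h.p.\ $r$ is rejected in $J_{h_0}$ by all the $k$ hospitals it lists.
\end{lemma}
\begin{proof}
Delete $r$ and run the algorithm on the other $n-1$ residents. This run is independent of the list and scores of $r$. By Proposition~\ref{prop:basic}(1), it suffices to show that each fixed $h\ne h_0$ w.h.p.\ receives $q$ proposals with scores above $\tau$. By symmetry, it suffices to show that w.h.p.\ all but $o(m)$ hospitals do.

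We generate the run as follows. Each hospital has an independent Poisson process of {\em draws} of rate one, and each draw carries an independent uniform score. The draws are consumed in order of time. The first $n-1$ of them are the first proposals of the residents. After that, as long as some resident is unmatched, we pick one.
\begin{itemize}
\item If it has made exactly $k$ proposals and none to $h_0$, it proposes to $h_0$ with a fresh score.
\item Otherwise it consumes the next draw. The draw is {\em wasted} if the resident has already proposed to that hospital, and is its next proposal if not.
\end{itemize}
Unrevealed entries and scores are filled in at random at the end. This produces the correct distribution.

{\em The run lasts until time $\mu$.} The time of the $q$th draw of a hospital has density $w^{q-1}e^{-w}/(q-1)!$. We have $q!\le e\,q^{q+1/2}e^{-q}$, and $\ln(1+\xi)\ge\xi-\xi^2/2$ for $\xi\ge0$. So at $w=q+y\sqrt q$, with $y\ge0$, the density is at least $e^{-y^2/2}/(e\sqrt q\,(1+y))$. Integrating over $z\le y\le z+1$, we see that a hospital has fewer than $q$ draws by time $\mu$ with probability at least
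\[
\frac{e^{-(z+1)^2/2}}{e(z+2)}=m^{-(1-\eps)^2-o(1)}.
\]
By independence, w.h.p.\ this happens to at least two hospitals other than $h_0$. Only one seat is vacant when the run ends, so all draws up to time $\mu$ are consumed.

{\em Few draws are wasted.} Let $\eta=m^{-2/3}$ and $L=\lceil2\ln n/\eta\rceil$, so that $L=o(m)$. The probability that some hospital has more than $q$ draws with scores above $1-\eta$ by time $\mu$ is at most
\[
m\Bigl(\frac{e\eta\mu}{q+1}\Bigr)^{q+1}\le m\bigl(e\eta(1+z)\bigr)^2=o(1).
\]
So w.h.p.\ no proposal with such a score to a hospital other than $h_0$ is rejected by time $\mu$. Except with probability $n(1-\eta)^L\le1/n$, every resident has such a score at one of its first $L$ choices other than $h_0$. Hence w.h.p.\ nobody makes more than $L+1$ proposals by time $\mu$.

Given the past and the arrival times, a draw consumed by a resident that has made at most $L+1$ proposals is wasted with probability at most $(L+1)/m=o(1)$. The first $n-1$ draws are not wasted. The expected number of later draws up to time $\mu$ is at most $mz\sqrt q+1+\sqrt{m\mu}=O(mz\sqrt q)$. By Markov's inequality, w.h.p.\ only $o(mz\sqrt q)$ draws are wasted by time $\mu$. Thus only $o(m)$ hospitals lose more than $\eps z\sqrt q/2$ draws.

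{\em Most hospitals have enough good draws.} The number of draws of a hospital with scores above $\tau$ by time $\mu$ is Poisson with mean $(1-\tau)\mu=q+\eps z\sqrt q$. As $z\to\infty$, Chebyshev's inequality shows that it is at least $q+\eps z\sqrt q/2$ w.h.p. So w.h.p.\ this holds for all but $o(m)$ hospitals.

Together, the three statements prove the lemma.
\qed
\end{proof}

\begin{theorem}
\label{thm:limit}
In the uniform random market with $n=mq$, let $k\ge2$ be fixed and let $\lambda\to\lambda_0\in[0,\infty]$ as $m\to\infty$. Then $|\fin(I)|/n$ tends to $1/(1+\lambda_0)$ in probability. Moreover, w.h.p.\ all but $o(n)$ of the matches $(r,h)\in\tent(I)\setminus\fin(I)$ are rejected in $J_h$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the set of matches $(r,h)\in\tent(I)$ that are not rejected in $J_h$. Since $\fin(I)\subseteq\Sigma$, it suffices to bound $|\fin(I)|$ from below and $|\Sigma|$ from above. Put $t_0=\lambda_0/(1+\lambda_0)$, with $t_0=1$ if $\lambda_0=\infty$.

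For the lower bound we may assume $\lambda_0<\infty$. Let $t_0<t<1$. By Lemmas~\ref{lem:regular} and~\ref{lem:count} and Proposition~\ref{prop:main}, w.h.p.\ no hospital receives $q$ proposals with scores of at least $t$ in any completion. Every resident with $s_1(r)\ge t$ then has a finalizable match to its first choice. There are $(1-t+o(1))n$ such residents w.h.p., and we let $t\to t_0$.

For the upper bound we may assume $\lambda_0>0$. Then $q$ is at most polynomial in $m$, so Lemma~\ref{lem:exhaust} applies. Let $0<t<t_0$ and fix $h_0$. Let $U$ be the set of residents $r$ that do not list $h_0$, have all listed scores below $\tau$, and have $s(r,h_0)>t$. Its size is binomial with mean $(1-k/m)(1-t)n\tau^k$. By Lemma~\ref{lem:exhaust}, the expected number of members of $U$ that do not propose to $h_0$ in $J_{h_0}$ is $o(\E|U|)$.

If $\lambda_0=\infty$, then $\E|U|/q\to\infty$, because $\tau\ge(1-\eps)^2\min(\theta,1)/2$. If $\lambda_0<\infty$, then $q\to\infty$ and
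\[
\E|U|=(1+o(1))(1-t)(1-\eps)^{2k}\lambda_0q,
\]
and w.h.p.\ a further $(1-t+o(1))q$ members of $A_{h_0}$ have scores above $t$ at $h_0$. Since $(1-t)(1+\lambda_0)>1$, we may choose $\eps$ so that these two numbers add up to more than $q$ for large $m$, with a linear margin.

In both cases, w.h.p.\ $h_0$ receives $q$ proposals with scores above $t$ in $J_{h_0}$. By Markov's inequality, w.h.p.\ this holds for all but $o(m)$ choices of $h_0$. So all but $o(n)$ matches in $\Sigma$ have scores above $t$.

If $\lambda_0=\infty$, we use the fact that w.h.p.\ at most $(k(1-t)+o(1))n$ residents have a listed score above $t$. If $\lambda_0<\infty$, then Propositions~\ref{prop:adm} and~\ref{prop:main}(2) show that w.h.p.\ only $O(\delta n)$ residents are rejected by their first choice, whence $|\Sigma|\le(1-t+o(1))n$. Letting $t\to t_0$ completes the proof.
\qed
\end{proof}

\section{Resident-minimal instances}
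\label{sec:rm}
In this section, we show that the finalizable fraction can collapse when the unread entries are deleted, and also when one resident is added. In both cases we release most of the residents and use them to refill the seats that they leave. The resulting extensions are random counterparts of the prescriptions of \cite[Sect.~4]{tamaki}.

\begin{lemma}
\label{lem:fill}
Let $k\ge1$, $n\in\{mq,mq+1\}$ and $\ln q=o(m)$, and fix $0<t<1$. Let $R'\subseteq R$ and integers $0\le d_h\le q$ be determined by the lists and the listed scores of $I$, and suppose that w.h.p.\ $mq/2\le\sum_hd_h<|R'|$. Then w.h.p., for every $r_0\in R'$, there are disjoint sets $P_h\subseteq R'\setminus\{r_0\}$ with $|P_h|=d_h$ such that each $r\in P_h$ does not list $h$ and has $s(r,h)\ge t$.
\end{lemma}
\begin{proof}
Condition on the lists and the listed scores. We may assume that the stated inequalities hold and that no hospital is listed by more than $mq/4$ residents. Let $H'=\{h\mid d_h>0\}$, so that $|H'|\ge m/2$. Join $r\in R'$ to $h\in H'$ if $r$ does not list $h$ and $s(r,h)\ge t$. The possible edges appear independently with probability $1-t$. With $c=(1-t)/8$, the following hold w.h.p.
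\begin{enumerate}
\item Every $h\in H'$ has more than $cmq$ neighbors.
\item Every $r\in R'$ has at least $cm$ neighbors.
\item Any $j=\lceil cm\rceil$ members of $R'$ and any $j$ members of $H'$ span an edge.
\end{enumerate}
The first two follow from Chernoff's bound, as the means are at least $2cmq$ and $2cm$, and $\ln n=o(m)$. The third fails with probability at most $n^j2^mt^{j(j-k)}=o(1)$.

Let $T\subseteq H'$ be nonempty, write $d(T)=\sum_{h\in T}d_h$, and let $N(T)$ be the set of neighbors of $T$. We claim that $|N(T)|>d(T)$. If $|T|<cm$, this follows from~1. If $|H'\setminus T|<cm$, then $N(T)=R'$ by~2. Otherwise, by~3, we have $|R'\setminus N(T)|<j\le d(H'\setminus T)$, and so $|N(T)|>|R'|-d(H'\setminus T)>d(T)$. Hall's condition therefore holds after any one resident is removed.
\qed
\end{proof}

\begin{theorem}
\label{thm:rm}
In the uniform random market with $n=mq$, let $k\ge1$ be fixed and $m\to\infty$.
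\begin{enumerate}
\item If $q\lambda\to\infty$ and $\ln q\le m^{1/4}$, then $|\fin(I^-)|/n$ and $|\safe(I)|/n$ tend to $0$ in probability.
\item If $q\lambda\to0$, then w.h.p.\ $|\safe(I)|=n$.
\end{enumerate}
\end{theorem}
Note that $q\lambda\to\infty$ always holds for $k\le2$, and that $I^-=I$ for $k=1$.

\begin{proof}
For part~1, we have $n\theta^k=q\lambda\to\infty$ and hence $n\tau^k\to\infty$. By Lemma~\ref{lem:exhaust} and Markov's inequality, w.h.p.\ some resident is rejected in $J_{h_0}$ by all the hospitals it lists. Then $\tent(I)$ does not match everybody, since otherwise the run on $J_{h_0}$ would coincide with the run on $I$. So some hospital is not full in $\tent(I)$. Let $g$ be the first such hospital in a fixed order.

Fix $t<1$ with $k(1-t)\le1/8$. W.h.p.\ at most $2k(1-t)n\le n/4$ residents have a listed score of at least $t$. Let $M$ consist of the tentative matches that involve $g$ or have a score of at least $t$. Let $R'$ be the set of residents not matched in $M$. Put $d_g=0$, and for $h\ne g$ let $d_h$ be the number of seats of $h$ that are vacant in $M$. Then $\sum_hd_h\ge n-q-n/4\ge n/2$. Also $\sum_hd_h<|R'|$, because $g$ is not full. So Lemma~\ref{lem:fill} applies.

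Let $(r_0,h_0)\in\tent(I)\setminus M$, and take the sets $P_h$ for $r_0$. Extend $I^-$ by appending $h$ to the list of each member of $P_h$. Let $M'$ be $M$ together with these new pairs. In $M'$ every hospital other than $g$ is full, and $r_0$ is unmatched.

We claim that $M'$ is stable in the extension. Suppose that $h$ is on the list of $r$ in the extension, and that $r$ is unmatched in $M'$ or prefers $h$ to its partner. As $I^-$ has no unread entries, $(r,h)$ either belongs to $\tent(I)\setminus M$ or is rejected in $I$. In both cases $h\ne g$.
\begin{itemize}
\item If $(r,h)\in\tent(I)\setminus M$, then $s(r,h)<t$, while all residents of $h$ in $M'$ have scores of at least $t$.
\item If $(r,h)$ is rejected in $I$, then $h$ holds $q$ residents better than $r$ in $\tent(I)$. Either all of them stay with $h$ in $M'$, or one of them has a score below $t$, and then again $s(r,h)<t$.
\end{itemize}
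So $(r,h)$ does not block $M'$, which proves the claim.

By Proposition~\ref{prop:basic}(3), the extension rejects $(r_0,h_0)$. Hence $\fin(I^-)\subseteq M$. Since $|M|\le q+2k(1-t)n$, part~1 follows by letting $t\to1$.

For part~2, we have $k\ge3$ and $\lambda\to0$, so Section~\ref{sec:cutoffs} applies. The set $W$ is nonempty with probability at most $n(4\theta)^k=4^kq\lambda=o(1)$. When $I$ is regular and $W$ is empty, Proposition~\ref{prop:main}(1) gives $|F(p)|=O(\delta)<1$ for every admissible $p$. By Proposition~\ref{prop:adm}, nobody is then rejected by all the hospitals it lists. So $\tent(I)$ matches everybody, and such a set is safe by definition.
\qed
\end{proof}

\begin{theorem}
\label{thm:extra}
In the uniform random market with $n=mq+1$ residents, let $k\ge1$ be fixed, $m\to\infty$ and $\ln q=o(m)$. Then $|\fin(I)|/n$ tends to $0$ in probability.
\end{theorem}
\begin{proof}
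Fix $t$ as in the previous proof. Run the DA algorithm on $I$, letting every hospital refuse all scores below $t$. Let $M$ be the result, $R'$ the set of unmatched residents, and $d_h$ the number of vacant seats of $h$. W.h.p.\ $|M|\le n/4$, and so $\sum_hd_h=|R'|-1\ge mq/2$.

Let $r_0$ be a resident whose listed scores are all below $t$. Then $r_0\in R'$. Take the sets $P_h$ of Lemma~\ref{lem:fill} and append $h$ to the list of each member of $P_h$. Together with the new pairs, $M$ fills every hospital with scores of at least $t$. This matching is stable in the extension, since every proposal turned down in the modified run has a score below $t$ or is beaten by $q$ residents in $M$. It leaves $r_0$ unmatched, so $r_0$ has no finalizable match by Proposition~\ref{prop:basic}(3). Thus $|\fin(I)|\le2k(1-t)n$ w.h.p., and we let $t\to1$.
\qed
\end{proof}

\section{Sufficient conditions for finalizability}
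\label{sec:test}
In this section, we give two algorithms that make use of the unread entries. The first is defined for any instance $I$ with complete hospital lists.

\smallskip
\noindent\textbf{Vacancy test} for $(r,h)\in\tent(I)$. Run the DA algorithm on $I$, letting $h$ refuse $r$ and every resident that it ranks below $r$. Accept $(r,h)$ if every hospital other than $h$ rejects at least one proposal in this run.

\begin{theorem}
\label{thm:test}
\begin{enumerate}
\item In every instance with complete hospital lists and at least as many seats as residents, each match accepted by the vacancy test is finalizable.
\item In the uniform random market with $n=mq$, let $k\ge2$ be fixed and $\lambda\to\lambda_0<1$. Then w.h.p.\ the test accepts at least $(1-\lambda_0-o(1))n$ matches.
\end{enumerate}
\end{theorem}
\begin{proof}
For part~1, suppose that the test accepts $(r,h)$ and that a completion $J$ rejects it. We show, by induction along the test run, that all its proposals and rejections also occur in the run on $J$. A proposal is made once all earlier entries of the list have rejected the resident. An ordinary rejection by $h'$ is caused by $q_{h'}$ better proposals. A refusal by $h$ concerns $r$ or a resident below $r$, and $h$ rejects every such proposer in $J$ because it receives $q_h$ proposals better than $r$. So the induction goes through. Hence every hospital rejects somebody in $J$, contrary to Proposition~\ref{prop:basic}(2).

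For part~2, let $\lambda_0<t<1$. Choose $\eps$ with $\lambda_0(1+(2\ell+1)\eps)^k+2\eps<t$, and assume that $I$ is regular. Suppose that the test does not accept a tentative match $(r,h)$ with $s(r,h)\ge t$.

Define cutoffs $p$ for the test run as in Proposition~\ref{prop:adm}, except that $p_h$ is placed just above the maximum of $s(r,h)$ and the scores that $h$ turns down. Each resident ends the run at the hospital it demands, and some hospital rejects nobody, so $p$ is admissible. As $p_h>t$, conditions C1 and C2 and Proposition~\ref{prop:main}(2) show that at most $(1-t+O(\delta))q$ residents demand $h$. By (\ref{eq:holes}),
\[
|F(p)|\ge e_h\ge(t-O(\delta))q.
\]
On the other hand, C6 and Proposition~\ref{prop:main}(1) give $|F(p)|\le(t-\eps+o(1))q$, a contradiction.

So w.h.p.\ every tentative match with a score of at least $t$ is accepted. By the proof of Theorem~\ref{thm:limit}, there are at least $(1-t-o(1))n$ such matches. Let $t\to\lambda_0$.
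\qed
\end{proof}

For $\lambda_0>0$ this guarantee is smaller than $1/(1+\lambda_0)$. We can close the gap because regularity is easy to check.

\begin{theorem}
\label{thm:alg}
Fix $k\ge2$, $\lambda_0<\infty$ and $\gamma>0$. There is a randomized algorithm, running in polynomial time when operations on real numbers have unit cost, with the following properties.
\begin{enumerate}
\item On every instance with $m$ hospitals of quota $q$, $mq$ residents, complete hospital lists and resident lists of length $k$, it outputs only finalizable matches.
\item In the uniform random market with $\lambda\to\lambda_0$, w.h.p.\ it outputs all but at most $\gamma n$ of the finalizable matches.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $t<1$ with $0<t-\lambda_0/(1+\lambda_0)<\gamma/2$. Take $\eps$ from Lemma~\ref{lem:count} and put $K=\lambda_0+1$. For each hospital, the algorithm draws $n$ uniform numbers and assigns them as scores in the order of that hospital's list. On a random instance these scores have the distribution assumed above.

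The algorithm then checks that $\lambda\le K$, that $m$ exceeds the constant required in Section~\ref{sec:cutoffs}, and that C1--C6 hold. Condition C5 amounts to testing matrices for positive semidefiniteness, and the other conditions are counts. If a check fails, it outputs nothing. Otherwise it outputs each pair $(r,h)$ with $r\in A_h$ such that $h$ prefers fewer than $(1-\eps)q$ members of $A_h\cup W$ to $r$.

By Proposition~\ref{prop:main}, for such a pair $h$ receives fewer than $q$ proposals better than $r$ in every completion. This proves part~1. By Lemmas~\ref{lem:regular} and~\ref{lem:count}, w.h.p.\ the output covers every resident with $s_1(r)\ge t$. Part~2 now follows from Theorem~\ref{thm:limit}.
\qed
\end{proof}

\section{Future work}
\label{sec:future}
Our limit law treats fixed $k$, equal quotas and independent uniform preferences. It would be interesting to know what replaces $\lambda$ when $k$ grows with $m$, when there is a surplus of seats, or when the hospitals' lists are correlated. The last case includes the simulation model of \cite{tamaki}, in which the safe set already performs well.

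Unlike the vacancy test, the algorithm of Theorem~\ref{thm:alg} relies on the regularity of the instance. A combinatorial condition that applies to all instances and attains the fraction $1/(1+\lambda_0)$ on random ones would be more useful in practice.

\end{document}
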